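\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Linear Independence Testing Can Be as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear dependence between Gaussian vectors $X\in\R^p$ and $Y\in\R^q$ can be detected from order $\sqrt{pq}$ samples, although learning it takes order $pq$. We show that for other marginals almost all of this saving can disappear, even when they are known exactly. We consider alternatives whose density, relative to the product of the marginals, is a monotone function of a bilinear form $x^T\Theta y$. We construct isotropic marginals for which detecting dependence of size $\varepsilon$ requires order $pq/(\varepsilon^2\log(p+q))$ samples, while order $pq/\varepsilon^2$ always suffices. In particular, for a known design in $\R^p$, it can take order $p/\log p$ samples to tell a noiseless linear classifier from coin flips, and $p^{1-o(1)}$ samples if the covariates are binary. If bilinear forms have kurtosis at most $\kappa$, the minimax sample size is $\min\{\kappa\sqrt{pq},\,pq\}/\varepsilon^2$ up to logarithmic factors, and up to constants when $\kappa$ is not too large.
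\end{abstract}

\section{Introduction}

Ramdas, Isenberg, Singh and Wasserman \cite{RISW} proved that detecting correlation between Gaussian vectors $X\in\R^p$ and $Y\in\R^q$ requires order $\sqrt{pq}/\|\Sigma_{XY}\|_F^2$ samples. Distance covariance attains this order for well-conditioned covariances as $n,p,q\to\infty$ \cite{HS}. The cost of testing is thus the square root of the number of parameters. The authors of \cite{RISW} also asked how a test based on a fitted predictor compares with a direct test. We study this question when the dependence is linear and the marginals need not be Gaussian:
\begin{quote}
The laws $P$ of $X$ and $Q$ of $Y$ are known. From $n$ independent pairs, decide whether their joint law is $P\times Q$, or is $P\times Q$ reweighted by an increasing function of some bilinear form $x^T\Theta y$.
\end{quote}
When $Y$ is a single sign, this is the global null hypothesis of binary regression:
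\begin{quote}
From $n$ labeled points with a known design in $\R^p$, decide whether the labels are fair coins or come from a possibly noisy linear classifier.
\end{quote}

For the second problem, about $\sqrt p$ samples suffice under Gaussian and rotation-invariant designs \cite{BBBY,KV,Harms}. Nearly linear lower bounds are known for related problems in which the design is \emph{unknown} \cite{VG,KV,BFH,CP}, and their proofs exploit that uncertainty. For a known design we are not aware of any earlier lower bound with an exponent above $1/2$. Our main result gives the largest possible exponent:
\begin{quote}
There are known, isotropic marginals for which every test needs order $pq/\log(p+q)$ samples. Up to the logarithm, nothing beats fitting the best bilinear classifier and looking at its training accuracy.
\end{quote}

\paragraph{Paper Outline.} Section \ref{sec:def} sets up the model. Section \ref{sec:main} contains the lower bound and its proof. Section \ref{sec:tight} gives upper bounds, determines the rates between $\sqrt{pq}$ and $pq$, and derives a consequence for prediction.

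\paragraph{Notation.} We fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. The letters $c,C$ denote positive constants that depend at most on $\alpha,\beta$ and may change between lines. A \emph{random sign} is uniform on $\{\pm1\}$, $\sgn 0=0$, and $\|\cdot\|$ is the Euclidean norm.

\section{Problem Definition}\label{sec:def}

Let $P$ and $Q$ be laws on $\R^p$ and $\R^q$ that are symmetric about the origin, and write $\E_0$ for expectation under $P\times Q$. A \emph{link} is an odd nondecreasing function $g:\R\to[-1,1]$. For $\Theta\in\R^{p\times q}$ put
\begin{equation}\label{eq:model}
F_{\Theta,g}(dx,dy)=\bigl(1+g(x^T\Theta y)\bigr)P(dx)Q(dy).
\end{equation}
By symmetry, $F_{\Theta,g}$ is a probability law with marginals $P$ and $Q$. Writing $f=X^T\Theta Y$, its distance from independence is
\[
\Delta(\Theta,g)=\|F_{\Theta,g}-P\times Q\|_1=\E_0|g(f)|.
\]
If second moments exist, then $\operatorname{tr}(\Theta^T\Sigma_{XY})=\E_0[fg(f)]$, which is positive whenever $\Delta>0$. So in this model, as for Gaussians, $X$ and $Y$ are independent exactly when $\Sigma_{XY}=0$.

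For $0<\varepsilon\le1$ we test
\[
H_0:F=P\times Q\qquad\text{vs.}\qquad H_1:F=F_{\Theta,g}\text{ for some }\Theta,g\text{ with }\Delta(\Theta,g)\ge\varepsilon .
\]
Let $n^*(P,Q,\varepsilon)$ be the least $n$ for which some test based on $n$ i.i.d.\ pairs has level at most $\alpha$ and power at least $\beta$ throughout $H_1$. The test may depend on $P,Q,\varepsilon$, and its computation is unrestricted.

\begin{remark}
If $q=1$ and $Y$ is a random sign, \eqref{eq:model} says that $\E[Y\mid X]=g(X^T\Theta)$. The link $g(t)=\tanh(t/2)$ gives logistic regression. The link $g=\varepsilon\sgn$ gives a linear classifier whose labels are flipped with probability $(1-\varepsilon)/2$.
\end{remark}

\begin{remark}
For general $q$, \eqref{eq:model} perturbs a symmetric law in the manner of \cite{AC}. It does not contain the correlated Gaussian laws of \cite{RISW}. With Gaussian marginals, however, it has the same rate $\sqrt{pq}/\varepsilon^2$; see Section \ref{sec:kurt}.
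\end{remark}

\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $p,q\ge1$ and $L=\log(p+q)$.
\begin{enumerate}
\item[(a)] There are finitely supported symmetric laws $P,Q$, with identity covariances and with $\|X\|^2=p$ and $\|Y\|^2=q$ almost surely, such that for all $0<\varepsilon\le1$,
\[
n^*(P,Q,\varepsilon)\ge\frac{c\,pq}{\varepsilon^2L}.
\]
\item[(b)] There are symmetric laws $P$ on $\{\pm1\}^p$ and $Q$ on $\{\pm1\}^q$ such that for all $0<\varepsilon\le1$,
\[
n^*(P,Q,\varepsilon)\ge\frac{c\,pq}{\varepsilon^2}\exp\bigl(-C\sqrt L\log(2L)\bigr).
\]
\end{enumerate}
Both bounds hold even if the link is known to be $g=\varepsilon\sgn$.
\end{theorem}

\begin{remark}
The proof uses finitely many matrices $\Theta$. If $g(+\infty)=1$, then $F_{t\Theta,g}\to F_{\Theta,\sgn}$ in total variation as $t\to\infty$. Hence the bounds without the factor $\varepsilon^{-2}$ also hold for the logistic and probit links, at every separation $\varepsilon<1$.
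\end{remark}

The idea is to make a single term dominate the linear form, so that the form reads just one coordinate of the sample. Which coordinate it reads depends jointly on the sample and on the unknown coefficients.

Here is the simplest example. Let $H$ be an $M\times M$ Hadamard matrix indexed from $0$, with out-of-range entries read as zero. For $0\le i,j,k,t<M$ define vectors in $\R^{2M-1}$ by
\[
x_b=H_{b-i,j}\,4^{2bi},\qquad w_b=H_{k,b-t}\,4^{-(b-t)^2},\qquad 0\le b\le 2M-2 .
\]
Then $|w_bx_b|\le4^{i^2+2it-(b-i-t)^2}$, with equality at $b=i+t$, and so $\sgn(w^Tx)=H_{k,i}H_{t,j}$. This gives $M^2$ pairwise uncorrelated linear classifiers in dimension $2M-1$, within a factor two of the least dimension allowed by Forster's theorem \cite{Forster}.

This example is not yet hard, because a test can try every shift $t$. We therefore replace $i\mapsto i+t$ by a map that has fresh randomness at every scale. The properties we need are as follows.

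A \emph{selector} with parameters $(M,B,D,\theta_0)$ consists of a set of $M$ indices $i$, a set of $B$ cells $b$, a fixed table $e(i,b)\in\{0,\dots,D\}$, and a random injection $\pi$ from indices to cells, such that:
\begin{enumerate}
\item[(S1)] Each value of $\pi$ comes with an integer vector $v$, with $\min_bv_b=0$, for which $\pi(i)$ is the unique maximizer of $b\mapsto e(i,b)-v_b$ for every $i$.
\item[(S2)] If $\tilde\pi$ is an independent copy and $Z(\pi,\tilde\pi)=\#\{i:\pi(i)=\tilde\pi(i)\}$, then
\[
\E\exp\{\theta Z(\pi,\tilde\pi)\}\le\exp(6\theta)\qquad\text{for }0\le\theta\le\theta_0.
\]
\end{enumerate}
There is a trivial selector with parameters $(1,1,0,1)$. Proposition \ref{prop:sel} below provides, for all integers $k,m\ge1$, a selector with
\begin{equation}\label{eq:par}
M=2^{km},\qquad B=9^kM,\qquad D=10k(34km)^m,\qquad\theta_0=\frac1{6m(2m)^k}.
\end{equation}
We combine these with the chi-square method, as in \cite{CM,RISW}.

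\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a selector for $X$, with parameters $(M,B,D,\theta_0)$, table $e$ and cells $a$. Take another for $Y$, with parameters $(M',B',D',\theta_0')$, table $e'$ and cells $b$. Put $A=D'+1$ and fix $\lambda\ge2BB'$.

\medskip\noindent\emph{Marginals and prior.}
Let $I,J$ be uniform indices of the two selectors and let $s_a,s'_b$ be random signs, all independent. Define $P$ and $Q$ as the laws of
\begin{equation}\label{eq:design}
X_a=s_a\lambda^{Ae(I,a)},\qquad Y_b=s'_b\lambda^{e'(J,b)}.
\end{equation}
We will normalize these at the end.

For the prior, draw $(\pi,v)$ from the first selector. For each cell $a$, draw $(\pi_a,v^a)$ from the second. Draw random signs $\sigma_{ab}$. All these draws are independent, and we call their collection $\omega$. Set
\begin{equation}\label{eq:prior}
\Theta_{ab}=\sigma_{ab}\,\lambda^{-Av_a-v^a_b}.
\end{equation}
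The absolute value of $X_a\Theta_{ab}Y_b$ is $\lambda$ raised to the integer
\[
A\,[e(I,a)-v_a]+[e'(J,b)-v^a_b].
\]
For every $a$, the maximum over $b$ of the second bracket lies in $[0,D']$. Since $A>D'$, (S1) shows that this exponent has the unique maximizer $a=\pi(I)$, $b=\pi_a(J)$. Since $\lambda\ge2BB'$, the corresponding term outweighs all the others together. Therefore
\begin{equation}\label{eq:sign}
h_\omega:=\sgn(X^T\Theta Y)=\sigma_{ab}s_as'_b\qquad\text{at }a=\pi(I),\ b=\pi_a(J).
\end{equation}
In particular $F_\omega=(1+\varepsilon h_\omega)\,P\times Q$ belongs to $H_1$.

\medskip\noindent\emph{The chi-square bound.}
Let $\bar F_n=\E_\omega F_\omega^{\otimes n}$, and let $\chi^2$ be its chi-square divergence from $(P\times Q)^{\otimes n}$. For an independent copy $\tilde\omega$, put $\Gamma=\E_0[h_\omega h_{\tilde\omega}]$. Write $\nu=n\varepsilon^2$. Since $\E_0h_\omega=0$,
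\[
1+\chi^2=\E(1+\varepsilon^2\Gamma)^n\le\E\exp(\nu\Gamma).
\]
Total variation is at most $\frac12\sqrt{\chi^2}$, so every test $\eta$ of level $\alpha$ satisfies
\begin{equation}\label{eq:power}
\min_\omega\E_{F_\omega}\eta\le\alpha+\tfrac12\sqrt{\E\exp(\nu\Gamma)-1}.
\end{equation}

Average \eqref{eq:sign} over $s$ and $s'$. A pair $(i,j)$ contributes to $\Gamma$ only if $\omega$ and $\tilde\omega$ send it to the same pair $(a,b)$, and it then contributes $\sigma_{ab}\tilde\sigma_{ab}/(MM')$. The number of such pairs is
\[
Z^*=\sum_{i:\,\pi(i)=\tilde\pi(i)}Z\bigl(\pi_{\pi(i)},\tilde\pi_{\pi(i)}\bigr).
\]
All the maps are injective. Hence, given the maps, $MM'\Gamma$ is a sum of $Z^*$ independent random signs. Also, given $\pi$ and $\tilde\pi$, the summands of $Z^*$ are independent. Put $\theta=\nu^2/(2M^2M'^2)$. If $6\theta\le\min(\theta_0,\theta_0')$, two applications of (S2) give
\begin{equation}\label{eq:mgf}
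\E\exp(\nu\Gamma)\le\E\exp(\theta Z^*)\le\E\exp\{6\theta Z(\pi,\tilde\pi)\}\le\exp(36\theta).
\end{equation}
With \eqref{eq:power}, and since $\theta_0,\theta_0'\le1$, this yields
\begin{equation}\label{eq:general}
n^*(P,Q,\varepsilon)\ge c\,\varepsilon^{-2}MM'\sqrt{\min(\theta_0,\theta_0')}.
\end{equation}

It remains to choose the selectors and put the marginals in the required form. We describe this for $X$; the treatment of $Y$ is identical. Each change preserves \eqref{eq:sign}, and hence \eqref{eq:general}. Unused coordinates are filled with independent random signs and receive coefficient zero.

\medskip\noindent\emph{Part (a).}
For $p\ge18$ take $k=1$ and the largest $m$ with $9\cdot2^m\le p$. For $p<18$ take the trivial selector. In both cases $B\le p$, $M\ge p/18$ and $\theta_0\ge c/L^2$.

Sinkhorn's theorem \cite{Sinkhorn} states that a matrix with positive entries can be rescaled, by positive row and column factors, to have any prescribed positive row and column sums with equal totals. So there are $\xi_i,\zeta_a>0$ for which the matrix $(\xi_i^2\zeta_a^2\lambda^{2Ae(i,a)})$ has row sums $B$ and column sums $M$. Replace $X_a$ by $\xi_I\zeta_aX_a$ and $\Theta_{ab}$ by $\Theta_{ab}/\zeta_a$. Now $\sum_aX_a^2=B$ and $\E X_a^2=1$, and the signs $s_a$ make distinct coordinates uncorrelated. After padding, $X$ has identity covariance and $\|X\|^2=p$. The bound follows from \eqref{eq:general}.

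\medskip\noindent\emph{Part (b).}
For each cell $a$ and each $d\in\{0,\dots,D\}$, introduce two coordinates. They equal $(s_a,s_a)$ if $e(I,a)=d$, and $(s_a,-s_a)$ otherwise. The resulting vector is symmetric and has $2B(D+1)$ entries in $\{\pm1\}$. Multiplying the average of the pair $(a,d)$ by $\lambda^{Ad}$ and summing over $d$ recovers $X_a$ in \eqref{eq:design}. Thus $h_\omega$ is still the sign of a bilinear form.

Take $k=m$. By \eqref{eq:par}, $2B(D+1)=2^{m^2}\exp\{O(m\log(2m))\}$. Choose the largest $m$ for which this is at most $p$. Then $m\le\sqrt{\log_2p}$, and both $p/M$ and $1/\theta_0$ are at most $\exp\{Cm\log(2m)\}$. If no $m$ fits, then $p$ is bounded, and we use the trivial selector, for which \eqref{eq:design} is already a sign. Again \eqref{eq:general} gives the bound.
\end{proof}

We now construct the selectors. Property (S2) is a version of the exponential intersection tails of Benjamini, Pemantle and Peres \cite{BPP}. Adding independent randomness on every dyadic scale is an idea of H\"aggstr\"om and Mossel \cite{HM}, and such paths were used as priors for detection in \cite{ACHZ}. To obtain (S1) as well, we make $\pi$ the gradient of a convex function, so that a dominant monomial can be chosen as in the Newton polygon method.

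\begin{proposition}\label{prop:sel}
For all integers $k,m\ge1$ there is a selector with the parameters \eqref{eq:par}.
\end{proposition}

\begin{proof}
The indices are $i=(i_1,\dots,i_m)$ with $i_j\in\{\pm1\}^k$. View them as the leaves of a tree in which the level-$j$ ancestor of $i$ is $(i_{j+1},\dots,i_m)$. Leaves have level $0$, the root has level $m$, and each internal node has $K=2^k$ children. Define
\[
T_j=\lceil2^j/m\rceil,\qquad r_0=0,\qquad d_j=r_{j-1}+T_j,\qquad r_j=r_{j-1}+d_j+T_j .
\]
Since $r_j=2r_{j-1}+2T_j$, we have $2^{-j}r_j\le\sum_{l=1}^j2(1/m+2^{-l})\le4$ for $j\le m$. Hence
\begin{equation}\label{eq:radius}
r_j\le4\cdot2^j\le4mT_j .
\end{equation}

Give each node of level $j\ge1$ an independent shift, uniform on $\{0,\dots,T_j-1\}^k$. Write $t_j(i)$ for the shift of the level-$j$ ancestor of $i$. Let $t_*$ be a further independent shift, uniform on $\{0,\dots,2^m-1\}^k$. Put
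\[
\pi(i)=t_*+\sum_{j=1}^m\bigl(t_j(i)+d_ji_j\bigr).
\]
By \eqref{eq:radius}, $\pi$ takes values in $\{-4\cdot2^m,\dots,5\cdot2^m-1\}^k$. This set of $9^kM$ points is our set of cells.

\medskip\noindent\emph{Injectivity and (S1).}
The point
\[
z_j(i)=t_*+\sum_{l>j}\bigl(t_l(i)+d_li_l\bigr)+t_j(i)
\]
depends on $i$ only through its level-$j$ ancestor, and $\|\pi(i)-z_j(i)-d_ji_j\|_\infty\le r_{j-1}$. So each coordinate of $\pi(i)-z_j(i)$ has the sign of the same coordinate of $i_j$ and has absolute value at least $T_j$. Different children of a node therefore have disjoint images, and $\pi$ is injective.

Let $R=17km$, and set
\[
u(i)=\sum_{j=1}^mR^{j-1}i_j,\qquad \psi(i)=\sum_{j=1}^mR^{j-1}\langle z_j(i),i_j\rangle,\qquad e(i,b)=\langle b,u(i)\rangle+D/2 .
\]
The table $e$ is deterministic. It takes values in $\{0,\dots,D\}$ because $|\langle b,u(i)\rangle|\le5k2^mR^m=D/2$. On the image of $\pi$ define $v_{\pi(i)}=\langle\pi(i),u(i)\rangle-\psi(i)$. For $i'\ne i$,
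\begin{multline*}
[e(i,\pi(i))-v_{\pi(i)}]-[e(i,\pi(i'))-v_{\pi(i')}]\\
=\sum_{j=1}^mR^{j-1}\Bigl[\langle z_j(i)-\pi(i'),i_j\rangle-\langle z_j(i')-\pi(i'),i'_j\rangle\Bigr].
\end{multline*}
Let $\ell$ be the largest level with $i_\ell\ne i'_\ell$. We bound the brackets on the right in three ranges.
\begin{itemize}
\item For $j>\ell$ the bracket vanishes.
\item For $j=\ell$ we have $z_\ell(i)=z_\ell(i')$. The bracket equals $\langle\pi(i')-z_\ell(i'),\,i'_\ell-i_\ell\rangle$, which is at least $2T_\ell$ by the sign property above.
\item For $j<\ell$, the points $z_j(i)$, $z_j(i')$ and $\pi(i')$ all lie within $r_\ell$ of $z_\ell(i)$ in the maximum norm. The bracket has absolute value at most $4kr_\ell\le16kmT_\ell$.
\end{itemize}
The sum is therefore at least $R^{\ell-1}T_\ell\{2-16km/(R-1)\}\ge1$. Give the cells outside the image a sufficiently large integer value $v_b$, and subtract $\min_bv_b$ from every entry of $v$. This proves (S1).

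\medskip\noindent\emph{Property (S2).}
The terms $d_ji_j$ cancel in $\pi(i)-\tilde\pi(i)$. For a node of level $j$ and $x\in\Z^k$, let $Z_j(x)$ count the leaves $i$ below that node for which
\[
x+\sum_{l=1}^{j}\bigl(t_l(i)-\tilde t_l(i)\bigr)=0 .
\]
Let $\phi_j(x)=\E\exp\{\theta Z_j(x)\}-1$. This function is nonnegative, has finite support, and is the same for all nodes of level $j$. Given the two shifts at a node, its $K$ subtrees are independent. Hence
\[
\phi_0=(\exp\theta-1)\mathbf 1_{\{0\}},\qquad\phi_j=\mu_j*\bigl((1+\phi_{j-1})^K-1\bigr),
\]
where $\mu_j$ is the symmetric law of $t_j-\tilde t_j$. Its atoms have mass at most $T_j^{-k}\le m^kK^{-j}$.

Put $\gamma_j=K^{-j}\sum_x\phi_j(x)$. Convolution with $\mu_j$ preserves sums, so $\max_x\phi_j(x)\le m^k\gamma_j$. This also holds for $j=0$. From $(1+y)^K-1\le Ky\exp(Ky)$ for $y\ge0$, we obtain
\[
\gamma_j\le\gamma_{j-1}\exp\{(2m)^k\gamma_{j-1}\}.
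\]
For $\theta\le\theta_0$ we have $\gamma_0\le2\theta$ and $(2m)^k\cdot6\theta\le1/m$. Induction now gives $\gamma_j\le2\theta\exp(j/m)\le6\theta$ for all $j\le m$. Finally, the atoms of $t_*-\tilde t_*$ have mass at most $K^{-m}$, so
\[
\E\exp\{\theta Z(\pi,\tilde\pi)\}=1+\E\phi_m(t_*-\tilde t_*)\le1+\gamma_m\le\exp(6\theta).\qedhere
\]
\end{proof}

\section{Tightness of the lower bound}\label{sec:tight}

\subsection{Fitting a Classifier and Testing Directly}

For marginals with finite fourth moments, define the kurtosis
\[
\kappa(P,Q)=\sup_\Theta\frac{\E_0(X^T\Theta Y)^4}{\{\E_0(X^T\Theta Y)^2\}^2},
\]
where the supremum is over $\Theta$ with a nonzero denominator. Put $\kappa(P,Q)=\infty$ if fourth moments do not exist. The two tests in the next proposition are standard; the second uses a $U$-statistic of the kind in \cite{CQ}.

\begin{proposition}\label{prop:upper}
For all symmetric $P,Q$, neither concentrated at the origin,
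\[
n^*(P,Q,\varepsilon)\le C\varepsilon^{-2}\min\{pq,\ \kappa(P,Q)\sqrt{pq}\}.
\]
\end{proposition}

\begin{proof}
Let $(X^{(l)},Y^{(l)})$, $l\le n$, be the sample. The first test rejects when
\[
T=\sup_\Theta\frac1n\sum_l\sgn\bigl(X^{(l)T}\Theta Y^{(l)}\bigr)\ge\varepsilon/2 .
\]
For a class of sets of VC dimension $d$, the expected maximal deviation of empirical from true probabilities is at most $C\sqrt{d/n}$ \cite[Section 8.3]{Vershynin}. The sets $\{x^T\Theta y>0\}$ have VC dimension at most $pq$, and $\E_0\sgn f=0$. So $\E_0T\le C\sqrt{pq/n}$. Under $H_1$, the true $\Theta$ has $\E\sgn f=\Delta\ge\varepsilon$. Markov's and Chebyshev's inequalities show that $n\ge Cpq/\varepsilon^2$ suffices.

For the second test, write $\kappa=\kappa(P,Q)$. Let $W$ be $\operatorname{vec}(XY^T)$ whitened on the range of its null covariance, so that $\E_0WW^T=I_d$ with $d\le pq$. Under $H_1$ we still have $\E WW^T=I_d$, because $WW^T$ is even in $X$ and $g(f)$ is odd. Let $\mu=\E W$. Since $f$ is linear in $W$,
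\[
\|\mu\|\,(\E_0f^2)^{1/2}\ge\E_0\bigl[|f|\,g(|f|)\bigr]\ge\varepsilon\,\E_0|f|\ge\varepsilon\kappa^{-1/2}(\E_0f^2)^{1/2}.
\]
The middle step holds because two nondecreasing functions of $|f|$ have nonnegative covariance, and the last is H\"older's inequality. So $\|\mu\|^2\ge\varepsilon^2/\kappa$ under $H_1$, while $\mu=0$ under $H_0$.

The average of $\langle W^{(l)},W^{(l')}\rangle$ over $l\ne l'$ has mean $\|\mu\|^2$ and variance at most $4\|\mu\|^2/n+2d/\{n(n-1)\}$. Reject when it exceeds $\varepsilon^2/(2\kappa)$. By Chebyshev's inequality, $n\ge C\kappa\sqrt{pq}/\varepsilon^2$ suffices.
\end{proof}

Theorem \ref{thm:main}(a) is therefore optimal up to the factor $\log(p+q)$, for all $p$, $q$ and $\varepsilon$.

\subsection{The Rates in Between}\label{sec:kurt}

The smaller of the two upper bounds is essentially the minimax rate at every level of kurtosis. Write $L_p=\log(2p)$.

\begin{theorem}\label{thm:kurt}
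For all $p,q\ge1$, $\kappa\ge16$ and $0<\varepsilon\le1$,
\[
\frac c{\varepsilon^2}\min\Bigl\{\kappa\sqrt{pq},\frac{pq}{L_pL_q}\Bigr\}\le\sup_{\kappa(P,Q)\le\kappa}n^*(P,Q,\varepsilon)\le\frac C{\varepsilon^2}\min\{\kappa\sqrt{pq},\,pq\}.
\]
For $q=1$ the lower bound holds with $Y$ a random sign.
\end{theorem}

\begin{proof}
Only the lower bound remains. Choose $r\in[1,2\sqrt p/L_p]$ and $r'\in[1,2\sqrt q/L_q]$ with
\[
rr'=\min\{\kappa/16,\ 4\sqrt{pq}/(L_pL_q)\}.
\]
Fix $n$ with $\nu=n\varepsilon^2\le c_0rr'\sqrt{pq}$, where $c_0$ is a small constant. We construct marginals for which $n$ samples do not suffice.

\medskip\noindent\emph{Marginals.}
For $p\ge2$, split $X=(X_{[1]},X_{[2]})$ into blocks of dimensions $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. With probability $1/r$, let $X$ be standard Gaussian in $\R^p$; call this type 2. Otherwise let $X=(\tau X^\circ,0)$; call this type 1. Here $X^\circ$ is the padded vector \eqref{eq:design}, built from the selector of Theorem \ref{thm:main}(a) in dimension $p_1$. The number $\tau>0$ is so small that $\|\tau X^\circ\|^4\le1/r$. If $p=1$, let $X$ be a random sign, always of type 1, with the trivial selector. Define $Y$ in the same way using $r'$.

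For $p\ge2$ and a unit vector $w$, we have $\E(w^TX)^2\ge1/r$ and $\E(w^TX)^4\le4/r$. So linear forms in $X$ have kurtosis at most $4r$, which is also true for $p=1$. Likewise those in $Y$ have kurtosis at most $4r'$. Write $\Theta\Sigma_Y\Theta^T=\sum_lw_lw_l^T$. Conditioning on $X$ and applying Minkowski's inequality gives
\[
\E_0f^4\le4r'\,\E\Bigl(\sum_l(w_l^TX)^2\Bigr)^2\le16rr'(\E_0f^2)^2 .
\]
Thus $\kappa(P,Q)\le\kappa$.

\medskip\noindent\emph{Prior.}
Take independent blocks
\[
\Theta=\begin{pmatrix}\delta^2\Theta_{11}&\delta\Theta_{12}\\ \delta\Theta_{21}&\Theta_{22}\end{pmatrix},
\]
omitting those that do not exist when $p=1$ or $q=1$. They are defined as follows.
\begin{itemize}
\item $\Theta_{11}$ is given by \eqref{eq:prior}.
\item Row $a$ of $\Theta_{12}$ is $\lambda^{-Av_a}w_a^T$. Here $(\pi,v)$ is a fresh draw from the selector of $X$, and the $w_a$ are independent and uniform on $\{\pm1\}^{q_2}$.
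\item Column $b$ of $\Theta_{21}$ is $\lambda^{-v'_b}w'_b$. Here $(\pi',v')$ is a fresh draw from the selector of $Y$, and the $w'_b$ are independent and uniform on $\{\pm1\}^{p_2}$.
\item $\Theta_{22}=uw^T$ for independent uniform sign vectors $u,w$. This is the prior of \cite{RISW}.
\end{itemize}
Define $h_\omega$, as a function of the underlying types, indices, signs and Gaussian vectors, to be \eqref{eq:sign} on types $(1,1)$. On types $(1,2)$, $(2,1)$ and $(2,2)$ define it to be, respectively,
\[
s_{\pi(I)}\sgn(w_{\pi(I)}^TY_{[2]}),\qquad s'_{\pi'(J)}\sgn(X_{[2]}^Tw'_{\pi'(J)}),\qquad\sgn(u^TX_{[2]})\sgn(w^TY_{[2]}).
\]
Choose $\lambda$ large, then the scales $\tau$ as above, and then $\delta$ small. The Gaussian forms are almost surely nonzero and $\omega$ takes finitely many values. So $\max_\omega\Pr_0\{\sgn(X^T\Theta Y)\ne h_\omega\}$ can be made arbitrarily small. As $n$ is fixed, \eqref{eq:power} then holds with an arbitrarily small additive error, where $\Gamma=\E_0[h_\omega h_{\tilde\omega}]$.

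\medskip\noindent\emph{The chi-square bound.}
Split $\Gamma=\Gamma_{11}+\Gamma_{12}+\Gamma_{21}+\Gamma_{22}$ according to the types. The four terms are independent. For independent uniform $w,\tilde w\in\{\pm1\}^d$ and a standard Gaussian $G$, let
\[
\rho_d=\E_G[\sgn(w^TG)\sgn(\tilde w^TG)]=\tfrac2\pi\arcsin(w^T\tilde w/d).
\]
This variable is symmetric and $|\rho_d|\le|w^T\tilde w|/d$. Hence $\E\exp(t\rho_d)\le\exp\{t^2/(2d)\}$ for all $t$.

Recall that $M\ge cp$ and $M'\ge cq$. In the next three bounds $C$ does not depend on $c_0$. First, \eqref{eq:mgf} applies with $\theta\le Cc_0^2/(L_pL_q)^2$, giving
\[
\E\exp(\nu\Gamma_{11})\le\exp(Cc_0^2).
\]
Next, $\Gamma_{12}$ is a sum of $Z(\pi,\tilde\pi)$ independent copies of $\rho_{q_2}$, multiplied by a factor of at most $1/(r'M)$. We have $\nu^2/(2r'^2M^2q_2)\le Cc_0^2/L_p^2\le\theta_0$ for small $c_0$. So (S2) gives
\[
\E\exp(\nu\Gamma_{12})\le\exp(Cc_0^2),
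\]
and the same bound holds for $\Gamma_{21}$. Finally, $\Gamma_{22}=\rho_{p_2}\rho_{q_2}/(rr')$ with independent factors. Put $t=\nu/(rr')$ and let $N$ be an independent standard normal variable. Then
\[
\E\exp(\nu\Gamma_{22})\le\E\exp\Bigl(\frac{t^2\rho_{p_2}^2}{2q_2}\Bigr)=\E\exp\Bigl(\frac{tN\rho_{p_2}}{\sqrt{q_2}}\Bigr)\le\E\exp\Bigl(\frac{t^2N^2}{2p_2q_2}\Bigr)\le(1-4c_0^2)^{-1/2}.
\]
For small $c_0$, the product of the four bounds is less than $1+(\beta-\alpha)^2$. By \eqref{eq:power}, no test reaches power $\beta$.
\end{proof}

For standard Gaussian marginals, the same kurtosis calculation gives $\kappa(P,Q)\le9$. Proposition \ref{prop:upper} and the bound on $\Gamma_{22}$, applied to the whole vectors with $r=r'=1$, then give $n^*\asymp\sqrt{pq}/\varepsilon^2$.

\subsection{Binary Regression}

Take $q=1$. For isotropic Gaussian covariates and a logistic model, Kong and Valiant \cite{KV} estimate the accuracy of the best linear classifier from $O(\sqrt p)$ labels. Under the design of Theorem \ref{thm:main}(a), order $p/\log p$ random labeled points are needed just to tell accuracy $1$ from accuracy $1/2$, whatever amount of unlabeled data is available.

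Weak prediction is just as hard. For Gaussian covariates and noiseless labels, the classifier with coefficient vector $\sum_lY^{(l)}X^{(l)}$ has correlation of order $\sqrt{n/p}$ with a new label when $n\le p$. Our design allows far less.

\begin{corollary}
Let $q=1$, let $P$ be as in Theorem \ref{thm:main}(a), and let $1\le n\le cp/L_p$. For every rule that builds a classifier $\hat h$ from $n$ labeled points, there is a $\Theta$ such that, with labels $Y=\sgn(X^T\Theta)$, a new point satisfies
\[
\E[Y\hat h(X)]\le C\sqrt n/p .
\]
\end{corollary}

\begin{proof}
Use the prior \eqref{eq:prior} with $\varepsilon=1$. Let $m_l(x)$ be the posterior mean of $h_\omega(x)$ after $l$ observations. It is a martingale in $l$, so $\E m_l(X)^2$ is nondecreasing for an independent $X\sim P$. Pinsker's inequality, the chain rule for relative entropy and \eqref{eq:mgf}, applied with $2n$ observations, give
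\[
\frac n2\E m_n(X)^2\le\frac12\sum_{l=0}^{2n-1}\E m_l(X)^2\le\mathrm{KL}\bigl(\bar F_{2n}\,\|\,(P\times Q)^{\otimes2n}\bigr)\le\log(1+\chi^2)\le\frac{72n^2}{M^2}.
\]
The prior average of $\E[Y\hat h(X)]$ is at most $\E|m_n(X)|\le12\sqrt n/M$, and $M\ge p/18$.
\end{proof}

\section{Conclusion}

The square-root cost of detecting linear dependence relies on regularity of the marginals. Without it, the minimax cost is nearly the number of parameters, even for known marginals that are isotropic or binary. The hard instances use coefficients of very different magnitudes, and Proposition \ref{prop:upper} shows that their large kurtosis is unavoidable.

We leave three questions open: (a) whether the logarithm in Theorem \ref{thm:main}(a) can be removed; (b) the worst-case rate for couplings of the form $a(x)b(y)\exp(x^T\Theta y)$ with given marginals, which include the Gaussians of \cite{RISW} and agree with our logistic model when $Y$ is a random sign; and (c) whether nearly $p$ labels are still needed when the tester chooses which points of a large sample to label.

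\end{document}
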